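\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\wt}{\widetilde}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\res}{res}

\begin{document}
\title{The Optimal Horizon Exponent for Reinforcement Learning in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Q-learning on an $\epsilon$-net has regret $\wt O(H^2T^{\frac{d+1}{d+2}})$ after $T$ steps when the horizon is $H$, the state-action space has covering dimension $d$, and the optimal Q function is Lipschitz [Song, Sun'19]. The exponent of $T$ is optimal, but that of $H$ has remained open. We determine it, in the same model. A different bonus lowers the regret to $\wt O(H^{\frac{2}{d+2}}T^{\frac{d+1}{d+2}})$, and no algorithm, model-free or not, achieves a smaller exponent of $H$ against adaptively chosen initial states. The lower bound shows that a net of $N$ points is harder to learn than a table of $N$ entries, by a factor of nearly $\sqrt H$, even when there is no discretization error.
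\end{abstract}

\section{Introduction}

In tabular episodic Reinforcement Learning (RL), the price of a long horizon is well understood. With $N$ state-action pairs, horizon $H$, $K$ episodes and $T=HK$ steps, optimistic Q-learning has regret $\wt O(\sqrt{H^4NT})$ with Hoeffding bonuses and $\wt O(\sqrt{H^3NT})$ with Bernstein bonuses \cite{jabj18}. Variance reduction reaches the minimax rate $\wt O(\sqrt{H^2NT})$ \cite{zzj20}. The last two bounds hold for large $T$.

Less is known when the state-action space is a metric space and we assume only that $Q^*$ is Lipschitz. Song and Sun \cite{ss19} showed that Net-based Q-learning (\textsc{NbQl}) on an $\epsilon$-net of size $N$ has regret $\wt O(\sqrt{H^4NT}+\epsilon T)$, and left the dependence on $H$ as future work. The same bound holds for approximate state aggregation \cite{dvz19}. Tuning $\epsilon$ to both $H$ and $K$ turns it into $\wt O(H^{\frac{d+5}{d+2}}K^{\frac{d+1}{d+2}})$. Adaptive discretization gives $\wt O(H^{5/2}K^{\frac{d+1}{d+2}})$ \cite{sby19,ttb20}, where $d$ can be replaced by an instance-dependent zooming dimension \cite{ck20,sby23}. The lower bound recorded in \cite{sby23} is $HK^{\frac{d+1}{d+2}}$ in the worst case. Recently, Long, Li and Wu \cite{llw26} gave a model-based algorithm with regret $\wt O(H^{\frac{d+3}{d+2}}K^{\frac{d+d_S}{d+d_S+1}})$, where $d_S\ge1$ is the dimension of the state space. They assume Lipschitz rewards and Wasserstein-contractive transitions, and their exponent of $K$ is optimal only for $d_S=1$.

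In this work, we find the worst-case exponent of $H$ under the assumption of \cite{ss19}. First, if each $Q_h^*$ takes values in an interval of length $B\le H$, then a variant of \textsc{NbQl} has regret $\wt O(\sqrt{BH^2NT}+\epsilon T)$. In covering dimension $d$ this is $\wt O(H^{\frac{d+3}{d+2}}K^{\frac{d+1}{d+2}})$. Second, both bounds are tight up to logarithms and a factor $H^\eta$, for every $\eta>0$. So the tabular rate is unattainable, and variance reduction cannot help. The lower bound is the main technical contribution.

Our upper bound uses the learning rate and regrouping argument of \cite{jabj18}, together with the quasi-optimism of Lee and Oh \cite{lo25}, who showed for a tabular model-based algorithm that a bonus of order $1/t$ can replace empirical variances. Our lower bound borrows three tools: the two-state chain of \cite{joa10}, decoding of polynomials along curves \cite{gs92}, and the second moment method for mixtures \cite{is03}. To our knowledge, the construction built from them is new.

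\section{Preliminaries}

An episodic MDP has state space $\cal S$, action space $\cal A$, horizon $H$, transition kernels $\P_h(\cdot|x,a)$ and rewards $r_h(x,a)\in[0,1]$. Let $V_h^\pi$ be the value function of a policy $\pi$, and let $[\P_hV](x,a)=\E_{x'\sim\P_h(\cdot|x,a)}V(x')$. The optimal values satisfy
\[
Q_h^*=r_h+\P_hV_{h+1}^*,\qquad V_h^*(x)=\max_aQ_h^*(x,a),\qquad Q^*_{H+1}=V_{H+1}^*=0.
\]
The learner knows a metric $D$ on ${\cal S}\times{\cal A}$. An $\epsilon$-net $\N_\epsilon$ is a subset that comes within distance $\epsilon$ of every pair. As in \cite{ss19}, the \emph{covering dimension} is at most $d$ if for each $\epsilon\in(0,1]$ there is an $\epsilon$-net of size at most $\epsilon^{-d}$.

\begin{assumption}[Lipschitz $Q^*$]\label{as:lip}
For some $L\ge1$, we have $|Q_h^*(z)-Q_h^*(z')|\le L\cdot D(z,z')$ for all $h\in[H]$ and $z,z'\in{\cal S}\times{\cal A}$.
\end{assumption}

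The assumption of \cite{ss19} is the case $L=1$. We call $B\in[1,H]$ a \emph{span bound} if $\sup Q_h^*-\inf Q_h^*\le B$ for all $h$. Such a bound is always available.

\begin{proposition}\label{prop:span}
$H$ is a span bound. If Assumption~\ref{as:lip} holds and the covering dimension is at most $d$, then so is $\min\{2L,H\}$.
\end{proposition}

Indeed, $Q_h^*\in[0,H]$, and a $1$-net of size one forces the diameter to be at most $2$.

Before episode $k$, an adversary who knows the MDP and the past episodes chooses the initial state $x_1^k$. The learner then plays a policy $\pi_k$. Its performance is measured by
\[
\textsc{Regret}=\sum_{k=1}^K\big(V_1^*-V_1^{\pi_k}\big)(x_1^k).
\]

We need two standard martingale bounds. The first is the Azuma--Hoeffding inequality. The second follows from Markov's inequality and $e^x\le1+x+x^2$ for $|x|\le1$.

\begin{lemma}\label{lem:mart}
Let $X_1,\dots,X_t$ be martingale differences with $|X_i|\le c_i$ and conditional variances $v_i$. Let $\gamma>0$ and $0<u\le1/\max_ic_i$. Each of the following holds with probability at least $1-e^{-\gamma}$:
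\[
\sum_iX_i\le\Big(2\gamma\sum_ic_i^2\Big)^{1/2},\qquad\qquad \sum_iX_i\le u\sum_iv_i+\gamma/u .
\]
\end{lemma}

{\bf Notations.} We write $[n]=\{1,\dots,n\}$, $T=HK$, and ${\bf 1}[\cdot]$ for an indicator. The notation $\wt O$ hides polylogarithmic factors.

\section{Algorithm}

Algorithm~\ref{alg:main} receives an $\epsilon$-net of size $N$, a span bound $B$ and a failure probability $p$. Let $\phi(x,a)$ be a nearest net point to $(x,a)$, with ties broken in a fixed way. Set $\gamma=\log(4NT/p)$ and
\[
\alpha_t=\frac{H+1}{H+t},\qquad
\lambda=\min\Big\{\frac1{4B},\sqrt{\frac{HN\gamma\log(eB)}{BK}}\Big\},\qquad
b_t=\min\Big\{3B\sqrt{\frac{H\gamma}{t}},\ \frac{5H\gamma}{\lambda t}\Big\}.
\]
The table $Q_h$ defines $V_h(x)=\max_aQ_h(\phi(x,a))$, and $V_{H+1}=0$.

\begin{algorithm}[ht]
\caption{Quasi-optimistic Net-based Q-learning}\label{alg:main}
\begin{algorithmic}[1]
\State $Q_h(c)\gets2H$, \ $\bar Q_h(c)\gets0$, \ $n_h(c)\gets0$ for all $h\in[H]$ and $c\in\N_\epsilon$
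\For{episode $k=1\to K$}
\State Observe $x_1$
\For{step $h=1\to H$}
\State Play $a_h\in\arg\max_aQ_h(\phi(x_h,a))$ and observe $x_{h+1}$
\State $c\gets\phi(x_h,a_h)$, \ $n_h(c)\gets n_h(c)+1$, \ $t\gets n_h(c)$
\State $\bar Q_h(c)\gets(1-\alpha_t)\bar Q_h(c)+\alpha_t\big(r_h(x_h,a_h)+V_{h+1}(x_{h+1})\big)$
\State $Q_h(c)\gets\bar Q_h(c)+b_t$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm stores $O(HN)$ numbers and has the running time of \textsc{NbQl}. The essential change is the bonus. Pairs that share a net point may have very different transition variances, so there is no single variance to estimate. The analysis instead charges variances to the square of $Q^*$, which is nearly the same for all such pairs.

\section{Analysis}

We now state the two main results.

\begin{theorem}[upper bound]\label{thm:upper}
Under Assumption~\ref{as:lip}, with probability at least $1-p$, Algorithm~\ref{alg:main} has regret
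\[
O\big(\sqrt{BH^2NT\gamma\log(eB)}+L\epsilon T\big).
\]
If the covering dimension is at most $d$, then taking $B=\min\{2L,H\}$ and $\epsilon=\min\{1,(H^2/(LT))^{1/(d+2)}\}$ gives regret
\[
\wt O\big(H^{\frac2{d+2}}(LT)^{\frac{d+1}{d+2}}\big).
\]
\end{theorem}

\begin{theorem}[lower bound]\label{thm:lower}
For each $\eta\in(0,1)$ and $d\ge1$ there are $c,C>0$ such that the following holds whenever $H\ge C$ and $1\le L\le H$. In each case below there is a family of finite MDPs with common states, actions, rewards and metric, satisfying Assumption~\ref{as:lip} and having span bound $L$. Every algorithm suffers the stated regret for some member of the family and some adversary.
\begin{enumerate}
\item[(a)] If $N\ge H^{C\log H}$, $K\ge H^4N$ and $\epsilon>0$, the space has an $\epsilon$-net of size at most $N$, and
\[
\E[\textsc{Regret}]\ge c\sqrt{LH^{2-\eta}NT}.
\]
\item[(b)] If $K\ge H^{C\log H}$, the space has covering dimension at most $d$, and
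\[
\E[\textsc{Regret}]\ge c\,H^{\frac{2-\eta}{d+2}}(LT)^{\frac{d+1}{d+2}}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:lower} already applies when $\log T=O(\log^2H)$. Hence polylogarithmic factors in $T$ cannot buy a smaller exponent of $H$. In part (a), the pairs fall into at most $N$ known classes on which every $Q_h^*$ is exactly constant. With $L=H$, exact aggregation therefore costs nearly $\sqrt{H^3NT}$, against $\sqrt{H^2NT}$ for a table.

We begin with two lemmas for the upper bound. A superscript $k$ on a table refers to the start of episode $k$, and $z_h^k=(x_h^k,a_h^k)$. Let $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. For $t\ge1$ these weights sum to one over $i\in[t]$, and Lemma 4.1 of \cite{jabj18} gives
\begin{equation}\label{eq:alpha}
\max_i\alpha_t^i\le\frac{2H}t,\qquad\sum_{i=1}^t(\alpha_t^i)^2\le\frac{2H}t,\qquad\sum_{t=i}^\infty\alpha_t^i=1+\frac1H .
\end{equation}
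If the net point $c$ was visited at step $h$ of episodes $k_1<\dots<k_t$ before episode $k$, with $t\ge1$, then unrolling the update gives
\begin{equation}\label{eq:Q}
Q_h^k(c)=b_t+\sum_{i=1}^t\alpha_t^i\big(r_h(z_h^{k_i})+V_{h+1}^{k_i}(x_{h+1}^{k_i})\big).
\end{equation}

We compare the tables with a convex and a concave distortion of $Q^*$. Let $m_h=\inf Q_h^*$, so that $H\ge m_1\ge\dots\ge m_{H+1}=0$. On $[m_h,m_h+B]$, the maps $f_h^\pm(y)=y\pm\lambda(y-m_h)^2$ have derivatives in $[1/2,3/2]$. Put $Q_h^\pm=f_h^\pm(Q_h^*)$ and $V_h^\pm=f_h^\pm(V_h^*)$. Then $V_h^\pm(x)=\max_aQ_h^\pm(x,a)$ and $0\le Q_h^-\le Q_h^+\le2H$. Finally, let
\[
e_h=2\lambda B(1+m_h-m_{h+1})+3L\epsilon,\qquad{\cal E}=\sum_{h=1}^He_h\le4\lambda BH+3L\epsilon H.
\]
The next lemma says that the distortion pays for the variance.

\begin{lemma}\label{lem:conc}
With probability at least $1-p/2$, the following holds for all $h$, all pairs $z$, and all $t\ge1$ such that $\phi(z)$ is visited at least $t$ times at step $h$. If the first $t$ visits occur in episodes $k_1,\dots,k_t$, then
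\begin{align}
\sum_{i=1}^t\alpha_t^i\big(r_h(z_h^{k_i})+V_{h+1}^+(x_{h+1}^{k_i})\big)&\ge Q_h^+(z)-e_h-b_t,\label{eq:plus}\\
\sum_{i=1}^t\alpha_t^i\big(r_h(z_h^{k_i})+V_{h+1}^-(x_{h+1}^{k_i})\big)&\le Q_h^-(z)+e_h+b_t.\label{eq:minus}
\end{align}
\end{lemma}

It follows that the estimates never fall far below the truth.

\begin{lemma}\label{lem:opt}
On the event of Lemma~\ref{lem:conc}, $V_h^k(x)\ge V_h^+(x)-{\cal E}$ for all $x,h,k$.
\end{lemma}

The proofs are in Appendices~\ref{app:conc} and~\ref{app:opt}.

\subsection{Regret Analysis}

We prove Theorem~\ref{thm:upper}. If $L\epsilon>1$ or $\lambda=1/(4B)$, the claimed bound is $\Omega(T)$ and holds trivially. Assume neither occurs, so that ${\cal E}\le4H$. Work on the event of Lemma~\ref{lem:conc}, and define
\[
u_h^k=(V_h^k-V_h^-)(x_h^k)+{\cal E},\qquad g_h^k=V_h^*(x_h^k)-Q_h^*(z_h^k).
\]
Both are nonnegative, the first by Lemma~\ref{lem:opt}. The action is greedy and $f_h^-$ has slope at least $1/2$, so
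\[
u_h^k+\tfrac12g_h^k\le Q_h^k(\phi(z_h^k))-Q_h^-(z_h^k)+{\cal E}.
\]
Let $t=t_h^k$ be the number of earlier visits to $\phi(z_h^k)$ at step $h$. If $t=0$, the right side is at most $6H$, and this happens at most $N$ times for each $h$. If $t\ge1$, then \eqref{eq:Q} and \eqref{eq:minus} bound it by
\[
\sum_{i=1}^t\alpha_t^iu_{h+1}^{k_i}+2b_t+e_h .
\]
Sum over $k$, with $b_0=0$. By \eqref{eq:alpha}, each $u_{h+1}^{k'}$ receives total weight at most $1+1/H$. Therefore
\begin{equation}\label{eq:rec}
\sum_ku_h^k+\frac12\sum_kg_h^k\le\Big(1+\frac1H\Big)\sum_ku_{h+1}^k+6NH+2\sum_kb_{t_h^k}+Ke_h .
\end{equation}

\begin{claim}[bounding the bonuses]
For each $h$, $\sum_kb_{t_h^k}=O(NH\gamma\log(eB)/\lambda)$.
\end{claim}
\begin{proof}
Let $t_0=H\gamma/(\lambda B)^2$. Use the first expression for $b_t$ when $t\le t_0$ and the second otherwise. This gives
\[
\sum_{t\le n}b_t\le\frac{H\gamma}\lambda\big(11+5\log(1+n/t_0)\big).
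\]
The right side is concave in $n$, and the $N$ visit counts sum to $K$. It remains to note that $K/(Nt_0)=B\log(eB)$.
\end{proof}

Multiply \eqref{eq:rec} by $(1+1/H)^{h-1}$ and sum over $h$. Since $u_1^k\ge0$ and $u_{H+1}^k={\cal E}$,
\begin{equation}\label{eq:gaps}
\sum_{k,h}g_h^k=O\Big(\frac{NH^2\gamma\log(eB)}\lambda+\lambda BT+L\epsilon T\Big).
\end{equation}

\begin{claim}[from gaps to regret]
With probability at least $1-p/2$, $\textsc{Regret}\le2\sum_{k,h}g_h^k+4HB\gamma$.
\end{claim}
\begin{proof}
The variable $G_k=\sum_hg_h^k$ lies in $[0,HB]$. By the Bellman equation, its mean given the past and $x_1^k$ is $\bar G_k=(V_1^*-V_1^{\pi_k})(x_1^k)$. Its conditional variance is at most $HB\bar G_k$. Apply Lemma~\ref{lem:mart} to $\bar G_k-G_k$ with $u=1/(2HB)$.
\end{proof}

Since $B\le1/\lambda$, the term $4HB\gamma$ is absorbed in \eqref{eq:gaps}. Substituting $\lambda$ proves the first bound of Theorem~\ref{thm:upper}. The second follows from $N\le\epsilon^{-d}$ and Proposition~\ref{prop:span}. \qed

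\subsection{Lower Bound Construction}

We first describe the idea. An action whose value is raised by $\delta$, which we call a needle, stays hidden for about $L/\delta^2$ visits. A stack of needles, one per step, hides a value gap of $H\delta$ among $N$ actions for $NL/\delta^2$ episodes. This gives the tabular rate.

We reuse the same $N$ points for $J\approx H$ rounds. Each round uses new stacks and then withdraws them, which multiplies the rate by $\sqrt J$. The difficulty is that $Q^*$ is fixed. A needle of a late round is already valuable in the early rounds, and its value must come from somewhere. It will come from the current stacks, which are slightly higher. This has to be arranged without showing the learner where the needle is. A polynomial code identifies the needle's block, and a hierarchy of weaker needles identifies its position in the block.

\paragraph{Networks.}
A \emph{network} is a finite set of nodes with heights in $\{0,\dots,\lfloor H/2\rfloor\}$. Only the sink $\bot$ has height $0$. Some nodes are \emph{arms}, and the rest are \emph{auxiliary}. The arms are partitioned into \emph{gadgets}, each lying at a single height.

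A \emph{folding} maps the nodes onto a set $\cal Z$ of \emph{points}. It may identify, arm by arm, gadgets of equal size and distinct heights, and it identifies nothing else. A \emph{cluster} is the image of a gadget or of an auxiliary node.

A \emph{wiring} $W$ gives each node $z\ne\bot$ a distribution $W(z)$ over \emph{menus}, which are sets of lower nodes. An arm may appear only in menus of nodes exactly one unit higher. The wiring also specifies a start menu of auxiliary nodes. Every menu contains $\bot$, which we do not list. For a function $\theta$ on nodes, define the residual
\[
\res_\theta(z)=\theta(z)-\E_{M\sim W(z)}\max_{z'\in M}\theta(z').
\]
The following lemma, proved in Appendix~\ref{app:embed}, turns networks into MDPs.

\begin{lemma}\label{lem:embed}
Fix a network, a folding, finitely many wirings, and $1\le L\le H$. There are finite sets $\cal S,\cal A$, a reward function and initial states $x_W$ such that each $\theta$ with $\theta(\bot)=0$ and $|\theta|\le1/100$ has a transition kernel with these properties.
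\begin{enumerate}
\item[(i)] Each pair $(x,a)$ carries a bit $\sigma$ and a point $\zeta$, not depending on $\theta$, and $Q_h^*(x,a)=C_h+L_h\sigma+\theta_h(\zeta)$ for constants $C_h$ and $L_h\in[0,L/4]$. On each cluster, $\theta_h$ is zero or equals $\theta$ on one of the gadgets or nodes folded onto it.
\item[(ii)] In an episode from $x_W$, the learner sees $W$ and begins with the start menu. It repeatedly visits a node $z$ of its choice in the current menu and draws the next menu from $W(z)$. The only observations whose law depends on $\theta$ are one bit per visit. That bit has mean $\bar p+\res_\theta(z)/L'$, where $\bar p\in\{\frac1{2L},1-\frac1{2L}\}$ and $L'\ge L/11$ are determined by the history.
\item[(iii)] Choosing $z$ from the start menu $M$ costs regret at least $\max_M\theta-\theta(z)$.
\end{enumerate}
\end{lemma}

\paragraph{Parameters.}
Let $N$ and $K$ be as in Theorem~\ref{thm:lower}(a). From now on, constants depend only on $\eta$ and $d$, and $H$ is sufficiently large. Let $R=\lceil1/\eta\rceil$, let $s$ be the largest power of two with $40s^{R+1}\le H$, and let $J=s^R$. Then $sJ=\Omega(H)$ and $J=\Omega(H^{1-\eta})$. Let $\mu=\lceil2\log_2H\rceil$, and let $\F$ be the field with $q=2^\mu$ elements.

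Let $A$ be the largest power of two with $N_0:=q^{\mu+3}A^{4R+4}\le N/C_0$, where $C_0$ is a large constant. Then $N_0=\Omega(N)$, and $A\ge q^{6\mu}$ because $N\ge H^{C\log H}$. For a small constant $c_0$, set
\[
n_0=\Big\lceil\frac{128K}{JN_0}\Big\rceil,\qquad\delta=c_0\sqrt{\frac{LJN}K},\qquad\Lambda=\frac{sJ\delta}4 .
\]
Since $K\ge H^4N$, we have $H\delta\le c_0\le1/100$ and $n_0\delta^2/L=O(c_0^2)$. For each \emph{rank} $\rho\in\{0,\dots,R\}$, set
\begin{gather*}
\ell_\rho=s^\rho,\qquad\bar\ell_\rho=\ell_0+\dots+\ell_\rho,\qquad\nu_\rho=4R+3-2\rho,\qquad\delta_\rho=(8\nu_0)^\rho\delta,\\
n_\rho=8^\rho\ell_\rho n_0,\qquad U_\rho=8^\rho n_0A^{\nu_\rho+1}/4 .
\end{gather*}

The episodes are split into at most $J$ \emph{rounds} of length at most $n_0N_0/128$. Some nodes have a \emph{quota}. A node that reaches its quota of visits is \emph{closed} for the rest of the round. Otherwise it is \emph{open}.

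\paragraph{The schedule.}
For $\bx=(x_0,\dots,x_\mu)\in\F^{\mu+1}$, let
\[
w(\bx)=w_0(x_1,\dots,x_\mu)+x_0w_1(\bx),
\]
where $w_0$ is a uniformly random multilinear polynomial and $w_1$ is an independent uniformly random affine function. Thus $\deg w\le\mu$. A \emph{block} is one of the $q$ vectors $\bg\in\{0\}\times\{0,1\}^\mu$. Its \emph{deadline} is the image of $w(\bg)$ under a fixed map $\F\to[2J]$ with fibers of equal size. The deadlines are independent and uniform. In round $i$, blocks with deadline less than $i$ are \emph{retired}.

\paragraph{Nodes and wiring.}
Before each episode the adversary computes the wiring $W$ described below and presents $x_W$.

\emph{Buses.} For each \emph{stage} $m\in\{0,\dots,2sJ\}$, $\bx\in\F^{\mu+1}$ and $y\in\F$, there is a \emph{bus} $(m,\bx,y)$ with quota $qU_0/8$. It is \emph{lit} if $w(\bx)=y$. The start menu consists of a node $\mathsf{safe}$, whose menu is $\{\bot\}$, and the open buses of stage $2sJ$.

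A bus of stage $m\ge1$ owns one \emph{slot} for each block, and the slot inherits the block's deadline. A slot contains a chain of rank $0$ (defined next), whose head has quota $U_0$, and all the descendants of that chain. It also contains three \emph{ports} $\mathsf{base}_\rho,\mathsf{flat}_\rho,\mathsf{lift}_\rho$ for each rank $\rho$. The menu of the bus consists of the open rank-$0$ heads of its non-retired slots.

A bus of stage $0$ owns $qA^{2R}$ chains of rank $R$. Their heads have quota $U_R$, and their ports are replaced by $\bot$. The menu of the bus consists of the open heads.

\emph{Chains.} A chain of rank $\rho$ has $\ell_\rho$ gadgets, with \emph{entry} nodes $E_1,\dots,E_{\ell_\rho}$. Its \emph{head} is $E_{\ell_\rho}$, and we write $E_0=\mathsf{base}_\rho$. Each gadget consists of $A/\ell_\rho$ \emph{grids}. A grid is a set of arms indexed by $[A]^{\nu_\rho}$, each with quota $n_\rho$. The menu of $E_t$ consists of the open arms of gadget $t$. Every grid has a secret \emph{needle} $\omega\in[A]^{\nu_\rho}$, drawn uniformly and independently.

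If $\rho<R$, each grid has \emph{literal} nodes $[\omega_e=b]$ and $[\omega_e\ne b]$ for all $e\in[\nu_\rho]$ and $b\in[A]$. Each literal has its own child chain of rank $\rho+1$. Its menu is $\{\mathsf{lift}_\rho\}$ or $\{\text{head of the child}\}$, with probability $1/2$ each.

An arm $c$ of gadget $t$ has menu $\{E_{t-1}\}$ with probability $1-1/\ell_\rho$. Otherwise it draws $e\in[\nu_\rho]$ uniformly and has menu
\[
M_e(c)=\big\{\mathsf{flat}_\rho,\ [\omega_1\ne c_1],\dots,[\omega_{e-1}\ne c_{e-1}],\ [\omega_e=c_e]\big\}.
\]
For $\rho=R$ the literals are omitted. A literal is only the name of a node, so the wiring rule does not use the needles.

\emph{Decoders.} Consider a port of rank $\rho$ in the slot of block $\bg$ at bus $(m,\bx,y)$. It \emph{reads} stage $m'=\max\{m-\bar\ell_\rho,0\}$. It has a \emph{decoder} for each $\bz\in\F^{\mu+1}$ and each $f\in\F[t]$ of degree at most $2\mu$. Let
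\[
\Gamma(t)=(1-t)\bg+t\bx+t(1-t)\bz .
\]
The decoder is \emph{available} if the bus $(m',\Gamma(t),f(t))$ is open for at least $q/4$ values of $t$. In that case it \emph{selects} the first $q/4$ such values in a fixed order. Its menu is the bus of a uniformly random selected value. The menu of the port consists of its available decoders.

\emph{Copies.} Each auxiliary node other than $\bot$ has one copy per round. Arms are not copied. Within a round, a decoder has one copy for each \emph{epoch} in $\{0,\dots,q^{\mu+2}\}$ and each \emph{label} in $\mathbb Z_{q/4+1}$. The current epoch is the number of closed buses in the stage that its port reads, so the selected values are fixed during an epoch. Menus use only the copies of the current round and epoch, with a label specified below. Unused copies have menu $\{\bot\}$.

\emph{Folding.} The stages $1,\dots,2sJ$ have the same structure. We identify their corresponding gadgets.

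\begin{lemma}\label{lem:size}
Heights can be assigned so that this is a network with a valid folding and valid wirings. The number of grids plus the number of auxiliary nodes is at most $A^{2R+2}\le\sqrt N$, and $2|{\cal Z}|\le N$.
\end{lemma}

The proof is in Appendix~\ref{app:size}.

\paragraph{The alternative $\theta^1$.}
Let
\[
\Phi(t)=\delta_R+\tfrac\delta2\max\{t,0\},\qquad\tau_{m,i}=\Phi(m-1-is)+\delta,\qquad\kappa_\rho=\delta_\rho\big(1-(1-1/\ell_\rho)^{\ell_\rho}\big).
\]
Note that $\delta_\rho/2\le\kappa_\rho\le\delta_\rho$ and $\kappa_0=\delta$. We give the values of the copies for round $i$. The node $\mathsf{safe}$ has value $\Lambda$. A lit bus of stage $m$ has value $\tau_{m,i}$. An unlit bus, and all its arms, entries, literals and ports, have value $0$.

Each chain of a lit bus has a \emph{base} $v_\rho$ and an \emph{amplitude} $\beta$. At stage $0$, these are $v_R=0$ and $\beta=(\delta_R+\delta)/\kappa_R\le4$. In a slot of stage $m$ with deadline $j$,
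\[
v_\rho=\Phi(m-\bar\ell_\rho-js),
\]
and the chain of rank $0$ has amplitude $1$. If a chain of rank $\rho<R$ has amplitude $\beta$, the child of each of its literals has the amplitude $\beta'$ given by
\begin{equation}\label{eq:amp}
\frac{\beta'\kappa_{\rho+1}}2=\nu_\rho\delta_\rho+\begin{cases}\beta\delta_\rho&\text{if the literal is true,}\\-(\nu_\rho-1)\beta\delta_\rho&\text{if it is false.}\end{cases}
\end{equation}
Since $\kappa_{\rho+1}\ge4\nu_0\delta_\rho$, all amplitudes in slots lie in $[0,1]$. The entry $E_t$ and the arms $c$ of gadget $t\ge1$ have values
\begin{align}
\theta^1(E_t)&=v_\rho+\beta\delta_\rho\big(1-(1-1/\ell_\rho)^t\big),\label{eq:entry}\\
\theta^1(c)&=\theta^1(E_t)-(\beta\delta_\rho/\ell_\rho)\,{\bf 1}[c\text{ is not a needle}].\label{eq:arm}
\end{align}
These do not depend on the round.

In a non-retired slot of a lit bus, rank $\rho$ is \emph{shielded} if $\rho<R$ and $j-i\ge\ell_\rho$. Otherwise it is \emph{exposed}. The chains of lit stage-$0$ buses are always exposed. So a chain of rank $\rho$ is exposed in at most $\ell_\rho$ rounds. The ports have values
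\begin{equation}\label{eq:ports}
(\mathsf{base}_\rho,\mathsf{flat}_\rho,\mathsf{lift}_\rho)=\begin{cases}(v_\rho,\ 0,\ 2v_\rho-v_{\rho+1}-2\nu_\rho\delta_\rho)&\text{if shielded,}\\(v_\rho,\ v_\rho,\ 0)&\text{if exposed.}\end{cases}
\end{equation}
Ports of retired slots have value $0$. The value of a literal is the average of the values of $\mathsf{lift}_\rho$ and of its child's head.

The value of a port in round $i$ is thus $\psi(w(\bg),w(\bx))$, where the function $\psi$ depends only on the port and the round. Give its decoder $(\bz,f)$ the \emph{toll}
\[
\tau_{m',i}-\psi(f(0),f(1)).
\]
For each decoder, round and epoch, draw an independent uniform \emph{pad} $\xi\in\mathbb Z_{q/4+1}$. For $0\le\alpha\le q/4$, the copy with label $\alpha+\xi$ has value $(4\alpha/q)\tau_{m',i}$ minus the toll. The adversary uses the copy for which $\alpha$ is the number of selected values whose bus is lit.

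\paragraph{The null $\theta^0$.}
Here $\mathsf{safe}$ has value $\Lambda$, each decoder has value minus its toll, and every other node has value $0$. The adversary draws $w$ and follows the same rules, except that it picks a fresh uniform label for each decoder, round and epoch.

\medskip
For large $H$, both functions satisfy $|\theta|\le H\delta$, and both vary by at most $4\delta_R$ within a gadget.

\subsection{Lower Bound Analysis}

Call a wiring in round $i$ \emph{sound} if the following hold.
\begin{enumerate}
\item[(S1)] Every gadget has an open needle.
\item[(S2)] Every bus of stage $m\ge1$ has a slot with deadline $i$ whose rank-$0$ head is open.
\item[(S3)] In every stage, at least a $1/2-1/q$ fraction of the lit buses are open.
\end{enumerate}
Under a sound wiring, the two hypotheses differ observably only at exposed needles.

\begin{lemma}\label{lem:res}
Let $W$ be sound. At every node reachable from the start menu, $\res_{\theta^1}=\res_{\theta^0}$, except at needles of exposed chains, where $\res_{\theta^1}=\res_{\theta^0}+\beta\delta_\rho/\ell_\rho$. Moreover, the start menu contains a node with $\theta^1\ge2\Lambda$.
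\end{lemma}

Fix a learner. Its \emph{transcript} consists of all its observations and its internal randomness. Let $\Pr_0$ and $\Pr_1$ denote probabilities under the null and the alternative, including the random secrets.

\begin{lemma}\label{lem:test}
For every event $F$ determined by the transcript,
\[
\Pr\nolimits_1[F\text{ holds and all wirings are sound}]\ge\Pr\nolimits_0[F]-1/4.
\]
\end{lemma}

These lemmas are proved in Appendices~\ref{app:res} and~\ref{app:test}. They imply the lower bound as follows.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:embed} to all wirings the adversary can produce. Let $F$ be the event that the learner starts with $\mathsf{safe}$ in more than $K/2$ episodes. Under the null, every other choice costs $\Lambda$. So if $\Pr_0[F]\le1/2$, the expected regret under the null is at least $K\Lambda/4$.

Suppose instead that $\Pr_0[F]>1/2$. By Lemma~\ref{lem:test}, under the alternative, $F$ holds and all wirings are sound with probability at least $1/4$. On that event $\mathsf{safe}$ costs at least $\Lambda$, by Lemma~\ref{lem:res}. In either case, some fixed choice of the secrets gives
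\begin{equation}\label{eq:lb}
\E[\textsc{Regret}]\ge K\Lambda/8=\Omega(T\delta)=\Omega\big(\sqrt{LHJNT}\big).
\end{equation}

It remains to define the metric. The distance between two distinct state-action pairs is given by the first applicable line:
\[
D=\begin{cases}1/2&\text{their bits differ,}\\2H\delta/L&\text{their clusters differ,}\\4\delta_R/L&\text{their points differ,}\\\epsilon_0&\text{otherwise.}\end{cases}
\]
For small $\epsilon_0>0$ these numbers decrease, so $D$ is an ultrametric. By Lemma~\ref{lem:embed}(i), the corresponding differences in $Q_h^*$ are at most $L/4+2H\delta$, $2H\delta$, $4\delta_R$ and $0$. Hence Assumption~\ref{as:lip} holds and $L$ is a span bound. If $\epsilon_0\le\epsilon$, there is an $\epsilon$-net of size at most $2|{\cal Z}|\le N$. Since $J=\Omega(H^{1-\eta})$, \eqref{eq:lb} proves (a).

For (b), take $N=(LK/J)^{d/(d+2)}$; the construction does not need $N$ to be an integer. After enlarging the constant in the hypothesis on $K$, the conditions of (a) hold and $N\ge4H^{2d}$. Now $\delta=c_0LN^{-1/d}$. Take $\epsilon_0\le|{\cal S}\times{\cal A}|^{-1/d}$. By Lemma~\ref{lem:size}, the smallest $\epsilon$-net has size at most
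\[
\begin{cases}1&\epsilon\ge1/2,\\2&2H\delta/L\le\epsilon<1/2,\\2\sqrt N&4\delta_R/L\le\epsilon<2H\delta/L,\\N&\epsilon_0\le\epsilon<4\delta_R/L,\\|{\cal S}\times{\cal A}|&\epsilon<\epsilon_0.\end{cases}
\]
For $\epsilon\le1$, each entry is at most $\epsilon^{-d}$, provided $4(8\nu_0)^Rc_0\le1$. Finally, $T\delta=c_0(HJ)^{\frac1{d+2}}(LT)^{\frac{d+1}{d+2}}$, so \eqref{eq:lb} proves (b).
\end{proof}

\section{Conclusion}

When $Q^*$ is $L$-Lipschitz with $1\le L\le H$ and the number of episodes is at least quasi-polynomial in $H$, the minimax regret in covering dimension $d\ge1$ is $H^{\frac2{d+2}}(LT)^{\frac{d+1}{d+2}}$, up to logarithms and an arbitrarily small power of $H$. Q-learning on a fixed net attains it. Our lower bound uses adaptive initial states, a metric that is not a product metric, and transitions that are not Lipschitz. The model of \cite{ss19} allows all three, and we do not know whether forbidding any of them permits a better rate. It would also be interesting to combine the optimal exponent of $H$ with the instance-dependent guarantees of \cite{ck20,sby23}.

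\appendix
\section*{Appendix}
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}

\begin{proof}
Let $\Var_h(z)$ be the variance of $V_{h+1}^*$ under $\P_h(\cdot|z)$. The Bellman equation gives
\[
r_h+\P_hV_{h+1}^\pm-Q_h^\pm=\pm\lambda\Big(\Var_h+(\P_hV_{h+1}^*-m_{h+1})^2-(Q_h^*-m_h)^2\Big).
\]
The two quantities being squared lie in $[0,B]$ and differ by $m_h-m_{h+1}-r_h$. Hence
\begin{equation}\label{eq:drift}
\pm\big(r_h+\P_hV_{h+1}^\pm-Q_h^\pm\big)\ge\lambda\Var_h-2\lambda B(1+m_h-m_{h+1}).
\end{equation}

Fix $h$, a net point, $t\in[K]$ and a sign. Let
\[
X_i=\mp\alpha_t^i\big(V_{h+1}^\pm(x_{h+1}^{k_i})-[\P_hV_{h+1}^\pm](z_h^{k_i})\big),
\]
with $X_i=0$ if there is no $i$-th visit. Visit times are stopping times, so these are martingale differences. Since $f_{h+1}^\pm$ is $\frac32$-Lipschitz, $|X_i|\le\frac32B\alpha_t^i$, and the conditional variance of $X_i$ is at most $\frac94(\alpha_t^i)^2\Var_h(z_h^{k_i})$.

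Apply the first bound of Lemma~\ref{lem:mart} if $b_t$ equals its first expression. Otherwise apply the second with $u=\lambda t/(5H)$, which is allowed by \eqref{eq:alpha} and $\lambda B\le1/4$. In both cases \eqref{eq:alpha} shows that, with probability at least $1-e^{-\gamma}$,
\[
\sum_iX_i\le\lambda\sum_i\alpha_t^i\Var_h(z_h^{k_i})+b_t .
\]
A union bound over the $2NT$ choices costs $p/2$. Now average \eqref{eq:drift} over the pairs $z_h^{k_i}$ with weights $\alpha_t^i$, and subtract the last display. The variances cancel. Finally, $D(z,z_h^{k_i})\le2\epsilon$, so $|Q_h^\pm(z)-Q_h^\pm(z_h^{k_i})|\le3L\epsilon$. This gives \eqref{eq:plus} and \eqref{eq:minus}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:opt}}\label{app:opt}

\begin{proof}
We show by downward induction on $h$ that $V_h^k\ge V_h^+-\sum_{h'\ge h}e_{h'}$ for all $k$. Both sides vanish for $h=H+1$. If $\phi(z)$ has not been visited at step $h$, then $Q_h^k(\phi(z))=2H\ge Q_h^+(z)$. Otherwise \eqref{eq:Q}, the induction hypothesis and \eqref{eq:plus} give $Q_h^k(\phi(z))\ge Q_h^+(z)-\sum_{h'\ge h}e_{h'}$. Maximizing over the action completes the step.
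\end{proof}

\subsection{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

\begin{proof}
A state is a triple $(W,M,\sigma)$, where $W$ is a wiring, $\emptyset\ne M\subseteq\cal Z$ and $\sigma\in\{0,1\}$. In $x_W$, the set $M$ is the image of the start menu and $\sigma=0$. Let ${\cal A}={\cal Z}$. The point $\zeta$ of a state-action pair is the action if the action lies in $M$, and a fixed element of $M$ otherwise. The reward is $\sigma/4$.

Step $h\le H/2$ has \emph{level} $\lfloor H/2\rfloor+1-h$. At such a step, a point stands for the auxiliary node folded onto it, or for the arm folded onto it whose height equals the level. If there is no such node, or if $h>H/2$, the point stands for $\bot$. Let $\theta_h(\zeta)$ be the value under $\theta$ of the node that $\zeta$ stands for.

Transitions keep $W$ fixed. If $h\le H/2$ and $\zeta$ stands for a node $z$ whose height equals the level, then the next set $M'$ is the image of a menu drawn from $W(z)$. We call this a visit. Otherwise $M'=\{\zeta\}$. Define
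\[
\Delta_h=\theta_h(\zeta)-\E\max_{M'}\theta_{h+1},\qquad L_{H+1}=0,\qquad L_h=\tfrac14+(1-\tfrac1L)L_{h+1}.
\]
Then $L_h\le L/4$. For $h\le H/2$ we have $L_{h+1}\ge\frac L4(1-e^{-1/2})\ge L/11$, because $L\le H$. The next bit is independent of $M'$ and has mean
\[
\frac1{2L}+\Big(1-\frac1L\Big)\sigma+\frac{\Delta_h}{L_{h+1}} .
\]
For $h>H/2$ we have $\Delta_h=0$ and omit the last term. Since $|\Delta_h|\le1/50$, the mean lies in $[\frac1{4L},1-\frac1{4L}]$.

Let $C_{H+1}=0$ and $C_h=C_{h+1}+L_{h+1}/(2L)$. Substitution shows that $C_h+L_h\sigma+\theta_h(\zeta)$ solves the Bellman equation at every pair. This proves (i), and (iii) follows from $V_1^\pi(x)\le Q_1^*(x,\pi_1(x))$. In an episode from $x_W$, a chosen node waits until the level equals its height. Arms never wait. During a wait $\Delta_h=0$, and at the visit $\Delta_h=\res_\theta(z)$. This proves (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:size}}\label{app:size}

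\begin{proof}
{\bf Heights.} In a chain, entries and gadgets alternate, so a chain of rank $\rho$ uses $2\ell_\rho$ consecutive heights. Put $\mathsf{safe}$ at height $1$, the chains of stage $0$ at heights $1,\dots,2J$, and their buses at height $2J+1$.

For an integer $m$, let $Y(m)=6(m+\bar\ell_R)+2J+1$. Put the buses of stage $m\ge1$ at height $Y(m)$. In their slots, put all heads of rank $\rho$ at height $Y(m-\bar\ell_{\rho-1})-1$, where $\bar\ell_{-1}=0$. The literals, ports and decoders of rank $\rho$ take, in this order, the three heights just below those chains. Since $2\ell_\rho+3<6\ell_\rho$, they lie above $Y(m-\bar\ell_\rho)$. So they lie above the child chains and above the stage being read. The largest height is $Y(2sJ)\le20sJ\le H/2$. Corresponding gadgets of different stages have different heights, so the folding is valid.

{\bf Counting.} A chain of rank $\rho$ has $A$ grids and $A^{\nu_\rho+1}$ arms. If $\rho<R$, it has $2\nu_\rho A^2$ children. A slot therefore has $O(A^{2R})$ chains and $O(A^{4R+4})$ arms. A stage $m\ge1$ has $q^{\mu+3}$ slots, hence $O(N_0)$ arms. Stage $0$ has exactly $N_0$ arms.

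In total there are $O(Hq^{\mu+3}A^{2R})$ chains. Each accounts for $A$ grids and $O(J^2)$ copies of entries, literals, ports and buses. There are $O(H^2q^{5\mu+9})$ copies of decoders. So the grids and auxiliary nodes number at most $q^{6\mu}A^{2R+1}\le A^{2R+2}$. After folding, $|{\cal Z}|=O(N_0)$, which is at most $N/2$ when $C_0$ is large.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:res}}\label{app:res}

\begin{proof}
{\bf Tolls.} We first show that all values of $\psi$ lie in $[0,\tau_{m',i}-\delta/2]$. By the definitions of $\Phi$ and $m'$,
\[
\tau_{m',i}-\delta/2\ge\Phi(m'-is)\ge\Phi(m-\bar\ell_\rho-is).
\]
For a deadline $j\ge i$, the right side is at least $v_\rho$. It remains to check a shielded $\mathsf{lift}_\rho$. Its value is nonnegative, since $v_\rho\ge v_{\rho+1}$ and $v_\rho\ge\delta_R\ge2\nu_\rho\delta_\rho$. Shielding gives $(j-i)s\ge\ell_{\rho+1}$, so by convexity and monotonicity of $\Phi$,
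\[
2v_\rho-v_{\rho+1}\le\Phi(m-\bar\ell_\rho-js+\ell_{\rho+1})\le\Phi(m-\bar\ell_\rho-is).
\]
Thus every toll is at least $\delta/2$, and all nodes other than decoders have $\theta^1\ge0$.

It follows that $\res_{\theta^0}$ equals $\Lambda$ at $\mathsf{safe}$, minus the toll at a decoder, and $0$ elsewhere. We now compute $\res_{\theta^1}$. It is also $\Lambda$ at $\mathsf{safe}$. Retired slots are unreachable and need no check.

{\bf Decoders.} The selected buses have average value $(4\alpha/q)\tau_{m',i}$. By the choice of label, the residual is minus the toll.

{\bf Ports.} Call a decoder \emph{correct} if $f=w\circ\Gamma$; note that $\deg(w\circ\Gamma)\le2\mu$. An available correct decoder has $\alpha=q/4$, so its value is $\psi(w(\bg),w(\bx))$, the value of the port. An incorrect one has $\alpha\le2\mu$, so its value is at most $8\mu H\delta/q-\delta/2\le0$.

For $t\notin\{0,1\}$ and uniform $\bz$, the vector $\Gamma(t)$ is uniform. By (S3) and averaging, some $\bz$ has at least $(q-2)(1/2-1/q)\ge q/4$ values of $t$ for which the lit bus over $\Gamma(t)$ is open. So a correct decoder is available, and the residual of the port is $0$.

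{\bf Buses.} At an unlit bus, the bus and all its arms, entries, literals and ports have value $0$, so the remaining residuals there vanish. At a lit bus of stage $m\ge1$, the rank-$0$ head of a slot with deadline $j\ge i$ has value $v_0+\delta=\tau_{m,j}\le\tau_{m,i}$. By (S2), the menu contains a head with $j=i$. At a lit bus of stage $0$, every head has value $\delta_R+\delta=\tau_{0,i}$. At most $qU_0/(8U_R)<qA^{2R}$ of these heads are closed. In both cases the residual is $0$.

{\bf Entries and literals.} An entry has residual $0$ by \eqref{eq:arm} and (S1). A literal has residual $0$ by definition.

{\bf Arms.} At a lit bus, \eqref{eq:entry}, \eqref{eq:arm} and $\theta^1(E_0)=v_\rho$ give
\[
\res_{\theta^1}(c)=\frac1{\ell_\rho}\Big(v_\rho+\beta\delta_\rho{\bf 1}[c=\omega]-\frac1{\nu_\rho}\sum_{e=1}^{\nu_\rho}\max_{M_e(c)}\theta^1\Big).
\]
Suppose the chain is exposed. Then $\mathsf{flat}_\rho$ has value $v_\rho$, and any literal has value at most $(v_{\rho+1}+\delta_R)/2\le v_\rho$. Every maximum equals $v_\rho$, so the residual is $(\beta\delta_\rho/\ell_\rho){\bf 1}[c=\omega]$.

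Suppose the chain is shielded. Then $\mathsf{flat}_\rho$ has value $0$. By \eqref{eq:amp} and \eqref{eq:ports}, true literals have value $v_\rho+\beta\delta_\rho$, and false literals have value $v_\rho-(\nu_\rho-1)\beta\delta_\rho\ge0$. The menu $M_e(c)$ has no true literal exactly when $e$ is the first coordinate where $c$ and $\omega$ differ. There is one such $e$ if $c\ne\omega$, and none if $c=\omega$. The average of the maxima is therefore $v_\rho+\beta\delta_\rho{\bf 1}[c=\omega]$, and the residual is $0$.

Finally, by (S3) the start menu contains a lit bus. Its value is $\tau_{2sJ,i}\ge sJ\delta/2=2\Lambda$, since $i\le J$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}

\begin{proof}
Write $\boldsymbol\omega$ for the collection of all needles. We draw it under the null as well, where it has no effect. Under $\Pr_0$, the three objects $\boldsymbol\omega$, $w_1$ and $(w_0,\text{transcript})$ are independent. Below, $o(1)$ refers to $H\to\infty$, uniformly in the other parameters and in the learner.

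{\bf An intermediate process.} Let $\Pr_*$ be the null process with one change: at each visit to a needle of an exposed chain, the mean of the bit is increased by $\beta\delta_\rho/(\ell_\rho L')$.

Under $\Pr_1$, a pad affects nothing before its epoch. Hence each new label is uniform given $w$, $\boldsymbol\omega$ and the past, as it is under $\Pr_*$. By Lemmas~\ref{lem:embed}(ii) and~\ref{lem:res}, an episode with a sound wiring has the same conditional law in both processes. So $\Pr_1$ and $\Pr_*$ agree on the event that all wirings are sound. It suffices to show that $\Pr_*[F]\ge\Pr_0[F]-o(1)$ and that soundness fails with $\Pr_*$-probability $o(1)$.

{\bf The second moment.} Fix $w$. Let $Z_{\boldsymbol\omega}$ be the likelihood ratio of the transcript under $\Pr_*$, given $\boldsymbol\omega$, with respect to $\Pr_0$. Consider two collections $\boldsymbol\omega$ and $\boldsymbol\omega'$. Suppose they shift a bit of null mean $\bar p$ by $\Delta$ and $\Delta'$. In conditional expectation under $\Pr_0$, that bit multiplies $Z_{\boldsymbol\omega}Z_{\boldsymbol\omega'}$ by
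\[
1+\frac{\Delta\Delta'}{\bar p(1-\bar p)} .
\]
This factor is $1$ unless the visited node is a needle of both collections in an exposed chain. In that case it is at most $\exp(O(\delta^2/(L\ell_\rho^2)))$, because amplitudes are at most $4$, $L'\ge L/11$ and $\bar p(1-\bar p)\ge1/(4L)$.

An arm of rank $\rho$ is visited at most $\ell_\rho n_\rho=8^\rho\ell_\rho^2n_0$ times while exposed. So the factors of one common needle have product at most $\exp(O(n_0\delta^2/L))\le2$, if $c_0$ is small. Dividing $Z_{\boldsymbol\omega}Z_{\boldsymbol\omega'}$ by the running product of the factors gives a martingale of mean one. Therefore
\begin{equation}\label{eq:second}
\E_0[Z_{\boldsymbol\omega}Z_{\boldsymbol\omega'}\mid w]\le2^{|\boldsymbol\omega\cap\boldsymbol\omega'|}.
\end{equation}
There are at most $A^{2R+2}$ grids, each with at least $A^{2R+3}$ arms. So the average $\bar Z$ of $Z_{\boldsymbol\omega}$ over $\boldsymbol\omega$ satisfies
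\[
\E_0\bar Z^2\le(1+A^{-2R-3})^{A^{2R+2}}\le e^{1/A}.
\]
By the Cauchy--Schwarz inequality, every event $F'$ determined by $w$ and the transcript has
\begin{equation}\label{eq:tv}
|\Pr\nolimits_*[F']-\Pr\nolimits_0[F']|\le(e^{1/A}-1)^{1/2}=o(1).
\end{equation}

We turn to soundness. The set of closed nodes only grows during a round, so it is enough to check each condition at the end of each round. Conditions (S2) and (S3) depend only on $w$ and the transcript. By \eqref{eq:tv}, we may check them under $\Pr_0$.

{\bf Condition (S2).} With probability at least $1-e^{-q/8}$, at least $q/4$ blocks have deadlines above $J$ and are never retired. Condition on the transcript through round $i$ and on the set of blocks retired in that round. The remaining deadlines are independent and uniform on $\{i,\dots,2J\}$.

A bus is visited at most $qU_0/8$ times in the round, so at most $q/8$ of its rank-$0$ heads are closed. If at least $q/4$ blocks remain, then at least $q/8$ non-retired slots have open heads. The probability that none of them has deadline $i$ is at most $e^{-q/(16J)}\le e^{-H}$. There are only $e^{O(\log^2H)}$ choices of bus and round, so (S2) fails with probability $o(1)$.

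{\bf Condition (S3).} An episode visits at most one bus in each stage. Dividing the length of a round by the quota shows that at most $q^{\mu+2}/4$ buses of a stage close in a round. Given $w_0$ and the transcript, the values $w(\bx)$ with $x_0\ne0$ are uniform and pairwise independent. The number of these $\bx$ whose lit bus is closed thus has mean and variance at most $q^{\mu+1}/4$.

By Chebyshev's inequality, this number exceeds $q^{\mu+1}/2$ with probability at most $4q^{-\mu-1}$. The vectors with $x_0=0$ form a $1/q$ fraction of all vectors. A union bound over at most $H^2$ choices of stage and round shows that (S3) fails with probability $o(1)$.

{\bf Visits to chains.} We claim that, with probability $1-o(1)$, the head of every chain of rank $\rho$ is visited at most $U_\rho$ times in every round. For chains attached directly to a bus, this is their quota.

The child of a literal of rank $\rho$ can be reached only through the $A^{\nu_\rho-1}$ arms of its grid that have the matching coordinate. Each such arm is visited at most $n_\rho$ times, and each visit draws a menu $M_e(c)$ with probability $1/\ell_\rho$. The number of visits to the child is therefore dominated by a binomial variable of mean
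\[
A^{\nu_\rho-1}n_\rho/\ell_\rho=U_{\rho+1}/2 .
\]
By the Chernoff bound, it exceeds $U_{\rho+1}$ with probability at most $e^{-U_{\rho+1}/6}\le e^{-A}$. There are at most $A^{2R+2}$ choices of chain and round, which proves the claim under both $\Pr_0$ and $\Pr_*$.

On this event, at most $U_\rho/n_\rho=A^{\nu_\rho+1}/(4\ell_\rho)$ arms of any gadget are closed. That is a quarter of the gadget.

{\bf Condition (S1).} Fix a round and a gadget with $g=A/\ell_\rho\ge\sqrt A$ grids. Let $G$ be the event that, at the end of the round, at most a quarter of its arms are closed but all its needles are closed. Under $\Pr_0$ the needles are independent of the transcript. Given the transcript, they are all closed with probability equal to the product of the closed fractions of the grids. The AM--GM inequality gives $\Pr_0[G]\le4^{-g}$.

Let $Z'$ be the average of $Z_{\boldsymbol\omega}$ over the needles outside this gadget. By \eqref{eq:second}, $\E_0(Z')^2\le2^ge^{1/A}\le2^{g+1}$. Hence
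\[
\Pr\nolimits_*[G]=\E_0\big[{\bf 1}[G]\,Z'\big]\le\big(4^{-g}\,2^{g+1}\big)^{1/2}\le2^{(1-\sqrt A)/2}.
\]
There are at most $A^{2R+2}$ choices of gadget and round. Together with the bound on visits to chains, this shows that (S1) fails with $\Pr_*$-probability $o(1)$.

For large $H$, the $o(1)$ terms sum to at most $1/4$, which completes the proof.
\end{proof}

\end{document}
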